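# An ϵ-convergence algorithm with a data-independent number of subproblems for two-stage convex 0-1 mixed-integer nonlinear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a decomposition algorithm for two-stage convex 0-1 mixed-integer nonlinear stochastic programs with bounded mixed-integer variables in both stages. Li and Grossmann proved finite ϵ-convergence of a branch and bound algorithm for this class, assuming relatively complete recourse and a continuity property of the node bounds. Our algorithm needs neither assumption, and we bound its work explicitly. Suppose that the continuous first stage variables enter the second stage through $p$ linear forms, that $n_1$ first stage variables are binary, and that the scenario-wise disjunctive normal forms have $M$ disjuncts in total. The algorithm solves $O_p(2^{n_1}(M\log M)^{p+1}\epsilon^{-p/2})$ continuous convex subproblems, each containing at most $p+1$ disjuncts. If these are solved exactly, it either detects infeasibility or returns a feasible solution whose error is at most $\epsilon$ times the gap between the optimal value and a Lagrangean bound. No Lipschitz constant, penalty parameter or constraint qualification is involved. We also prove three lower bounds for deterministic algorithms that access the problem through convex subproblems of bounded size. The exponent $p/2$ is optimal among bounds polynomial in $M$, the exponent of $M$ is at least $p$, and subproblems with at most $p$ disjuncts admit no data-independent bound.

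**Keywords** Stochastic programming · Integer recourse · Decomposition · Helly's theorem · Oracle complexity

## 1 Introduction

In a two-stage stochastic program, a first stage decision is taken before the scenario is known, and a recourse decision is taken afterwards. Decomposition algorithms replace the fullspace problem by subproblems whose size does not grow with the number of scenarios. For continuous convex recourse, generalized Benders decomposition (GBD) [12] serves this purpose. Binary recourse variables make the recourse cost nonconvex and possibly discontinuous in the first stage decision, so that a decision arbitrarily close to an optimal one may be poor or infeasible.

For linear problems with mixed-integer variables in both stages, Carøe and Schultz [8] and Sherali and Zhu [20] branch on the first stage variables. Later methods use stronger cuts: reverse norm and augmented Lagrangean cuts [1], scaled cuts [21], and ReLU Lagrangean cuts [10]. Exact polynomial algorithms are known when the scenario blocks are small. Brand et al. [4] treat linear problems with fixed block dimensions and bounded coefficients. Del Pia [9] treats quadratic problems with a fixed number of linking variables and continuous blocks of fixed size.

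For convex nonlinear problems, Li and Grossmann [14] propose the algorithm GBDBAB, which applies GBD to the convex hulls of the scenario problems and branches on the continuous first stage variables. Their main result [14, Proposition 2] is finite ϵ-convergence. It requires relatively complete recourse and their Assumption 1, by which the gap at a node is small whenever the node solution is close to a vertex of its box. Related branching algorithms cover nonconvex constraints [7; 15]. Zhang and Jiang [24] prove convergence of a generalized dual decomposition under a recourse condition that makes the recourse cost Lipschitz.

The closest complexity result that we know is due to Zhang and Sun [25] and covers nonconvex multistage problems. For two stages and a $p$-dimensional state, it gives $O(\epsilon^{-p})$ iterations. It assumes that a penalty reformulation is exact, and its constant grows with the penalty parameter. Our problem is also the minimization of a sum of pointwise minima of convex functions. For that problem, Van Dessel and Glineur [22] discuss global solution by enumeration and by mixed-integer programming, and Liu and Jiang [16] treat truncated convex functions in low dimension by tracing the arrangement of their level sets.

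In this paper we remove both hypotheses of [14] and replace finiteness by an explicit bound. Finiteness alone could be obtained by solving a fullspace NLP for each of the exponentially many values of all the binary variables. Our algorithm instead uses NLPs containing at most $p+1$ scenarios, where $p$ is the dimension of the continuous link between the stages. For fixed $p$ and each value of the binary first stage variables, their number is polynomial in the number of disjuncts in a single node relaxation of GBDBAB. It depends on the relative accuracy as $\epsilon^{-p/2}$ and does not depend on the numerical data. The NLPs are assumed to be solved exactly.

Compared with [25], for this problem class, the penalty assumption and parameter disappear and the exponent of $1/\epsilon$ is halved. The price is a higher power of the number of scenarios and subproblems that couple several scenarios. Section 5 shows that both are unavoidable for deterministic algorithms with our guarantee and subproblems of bounded size.

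## 2 Background

This section collects known tools from convex geometry. We write $\|\cdot\|$ for the Euclidean norm, and $O_p$ hides factors that depend only on $p$.

**Theorem 1** (see [19]) *(a) (Helly) If finitely many convex sets in $\mathbb R^p$ have empty intersection, then some $p+1$ or fewer of them have empty intersection.*

*(b) (Brunn–Minkowski) For nonempty compact convex sets $K,K'\subset\mathbb R^k$ and $0\le t\le1$, we have $\operatorname{vol}((1-t)K+tK')\ge\min\{\operatorname{vol}K,\operatorname{vol}K'\}$.*

For a compact convex set $C\subset\mathbb R^p$ and $u\in C$, define

$$K_C(u)=\{v: u+v\in C,\ u-v\in C\}.$$

The set $u+K_C(u)$ is the Macbeath region [18] of $C$ at $u$. Such regions are a standard tool in polytope approximation [2]. Convexity of $C$ gives

$$(1-t)K_C(u)+tK_C(u')\subseteq K_C\big((1-t)u+tu'\big),\qquad 0\le t\le 1. \tag{1}$$

Let $\kappa=p\,2^{p+1}$. We call $o$ a *center* of a convex set $D$ if $o\in D$ and $o+(o-u)/\kappa\in D$ for every $u\in D$. If $o$ is a center of $D\subseteq C$, then

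$$u-o\in\kappa K_C(o),\qquad K_C(u)\subseteq(\kappa+1)K_C(o)\qquad\forall u\in D. \tag{2}$$

The first relation holds because $o\pm(u-o)/\kappa\in D$. The second follows from (1), since $o$ is a convex combination of $u$ and $o+(o-u)/\kappa$ with weight $1/(\kappa+1)$ on $u$.

A center can be computed by the successive width procedure of Betke and Henk [3].

**Lemma 1** *Let $D\subset\mathbb R^p$ be a nonempty compact convex set of dimension $k$. With $2p$ linear optimizations over $D$ one can find a center of $D$ and linearly independent vectors $e_1,\dots,e_k\in D-D$ such that*

$$D-D\subseteq\Big\{\sum_j s_je_j:\ \|s\|_1\le 2^p\Big\}.$$

*Proof* For $j=1,\dots,p$, choose $\theta_j\ne0$ orthogonal to $e_1,\dots,e_{j-1}$. Let $a_j$ maximize and $a'_j$ minimize $\theta_j^Tu$ over $D$. If the two values differ, set $e_j=a_j-a'_j$. Otherwise set $e_j=\theta_j$ and call $j$ flat. In both cases $\theta_j^Te_j>0$, so $e_1,\dots,e_p$ is a basis. The flat vectors are orthogonal to $D-D$ and the others belong to it. Hence the others form a basis of its span. Keep only these, numbered $1,\dots,k$ in their original order.

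Every $v\in D-D$ satisfies $|\theta_j^Tv|\le\theta_j^Te_j$. Applying this to $v=\sum_l s_le_l$ and to each $e_l$ gives $|s_j|\le1+\sum_{l>j}|s_l|$. Thus $\|s\|_1\le2^k-1$.

If $k=0$, the only point of $D$ is a center. Otherwise let $o$ be the average of the $2k$ points $a_j,a'_j$. By averaging one point from each segment $[a'_j,a_j]$, we see that $o+\sum_js_je_j\in D$ whenever $\|s\|_\infty\le1/(2k)$. For $u\in D$, the coefficients of $(o-u)/\kappa$ are at most $2^p/\kappa=1/(2p)$ in absolute value. Hence $o$ is a center. ∎

If $K=-K$, then $K-K=2K$. In that case the matrix $G$ with columns $e_j/2$ satisfies

$$GB_1\subseteq K\subseteq 2^p\,GB_1, \tag{3}$$

where $B_1$ is the unit ball of $\|\cdot\|_1$ in $\mathbb R^k$.

The next lemma is the projection argument of Dudley [11] and of Bronshtein and Ivanov [5].

**Lemma 2** *Let $E\subseteq[-\Lambda,\Lambda]^{k+1}$ be nonempty, compact and convex. Let $Z$ be a finite set such that every boundary point of $[-\Lambda-1,\Lambda+1]^{k+1}$ is within distance $\zeta$ of $Z$. Let $P$ be the convex hull of the Euclidean projections of the points of $Z$ onto $E$. If $E$ contains the ball of radius $\zeta^2/4$ about $q$, then $q\in P$.*

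*Proof* Let $\nu$ be a unit vector and let $e$ maximize $\nu^Te$ over $E$. The ray from $e$ in direction $\nu$ meets the boundary of the larger cube at $z=e+t\nu$ with $t\ge1$. Choose $z'\in Z$ within distance $\zeta$ of $z$, and let $e'$ be its projection. Since $(z'-e')^T(e-e')\le0$,

$$\nu^T(e-e')\le(z-e)^T(e-e')\le(z-z')^T(e-e')-\|e-e'\|^2\le\zeta^2/4 .$$

Therefore $\nu^Tq\le\nu^Te-\zeta^2/4\le\nu^Te'$. No hyperplane strictly separates $q$ from $P$, so $q\in P$. ∎

## 3 Overview of basic ideas

Fix the binary first stage variables. The cost of each scenario is then the minimum of finitely many convex functions on $\mathbb R^p$, one for each disjunct. We replace the epigraph of each function by the convex hull of finitely many of its points, as in Dantzig–Wolfe decomposition. Every solution of the resulting master problem is feasible for the original problem.

The difficulty is to choose the points. Around an optimal solution, the level sets of the optimal disjuncts intersect in a convex set $D$. We move the optimal solution a fraction of order $\epsilon$ toward a center of $D$, and we want all the inner approximations to contain the moved point. However, $D$ is one of exponentially many possible intersections, and it may be arbitrarily thin or even a single point.

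The main observation, Proposition 2, is that a disjunct does not need to know $D$. It only needs the Macbeath region of its own level set at the center of $D$, and this region is determined, up to a constant factor, by at most $p$ other level sets. Each level set therefore has only polynomially many relevant coordinate systems. In each of them, Lemma 2 supplies $O_p(\epsilon^{-p/2})$ points. Section 4 gives the algorithm and its analysis, and section 5 gives the lower bounds.

## 4 Helly-based decomposition algorithm

We consider the problem studied in [14]:

$$(P)\qquad z^*=\min\quad c^Tx+\sum_{\omega\in\Omega}\tau_\omega d_\omega^Ty_\omega \tag{4}$$

$$A_0x\ge b_0,\quad g_0(x)\le0,\quad 0\le x\le x^{ub},\quad x_j\in\{0,1\}\ \ \forall j\in I_1, \tag{5}$$

$$A_{1,\omega}x+g_{1,\omega}(y_\omega)\le b_{1,\omega},\quad 0\le y_\omega\le y^{ub},\quad (y_\omega)_j\in\{0,1\}\ \ \forall j\in J_1,\qquad\forall\omega\in\Omega. \tag{6}$$

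Here $\Omega$ is a finite nonempty set of scenarios with probabilities $\tau_\omega$. The bounds are finite, and the components of $g_0$ and $g_{1,\omega}$ are continuous and convex. We make no other assumption on $(P)$.

Let $W$ be a matrix with $p\ge1$ rows such that, once the binary components of $x$ are fixed, every $A_{1,\omega}x$ is an affine function of $u=Wx$. For example, $u$ may consist of the continuous first stage variables that occur in (6). More economically, $p$ may be the rank of their columns in the stacked matrices $A_{1,\omega}$. Let $U=\{Wx:0\le x\le x^{ub}\}$.

Fix a value $\xi\in\{0,1\}^{I_1}$ of the binary first stage variables. We regard each scenario as a *block* with $2^{|J_1|}$ *disjuncts*, one for each value of its binary variables. This is the disjunctive normal form used in [14]. The first stage is an additional block $0$ with a single disjunct. The numbers of blocks and disjuncts are

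$$N=|\Omega|+1,\qquad M=|\Omega|\,2^{|J_1|}+1 .$$

From now on $\omega$ ranges over all $N$ blocks, and $R_\omega$ is the set of disjuncts of block $\omega$.

For a disjunct $i$ of a scenario and $u\in U$, let $\bar f_i(u)$ be the minimum of $\tau_\omega d_\omega^Ty_\omega$ subject to the constraints (6) of that scenario, with the binary variables fixed. For block $0$, let $\bar f_0(u)$ be the minimum of $c^Tx$ subject to (5), $x_{I_1}=\xi$ and $Wx=u$. The value is $+\infty$ if the constraints are infeasible or $u\notin U$. Each $\bar f_i$ is convex and lower semicontinuous, and is bounded on its compact domain. The optimal value for the given $\xi$ is

$$z(\xi)=\min_u F(u),\qquad F(u)=\sum_\omega\min_{i\in R_\omega}\bar f_i(u).$$

A *subproblem of size $\mu$* minimizes a finite convex function over a polytope, subject to $\mu$ further constraints

$$\bar f_{i_j}(u^j)\le\eta^j,\qquad j=1,\dots,\mu, \tag{7}$$

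where the $u^j$ and $\eta^j$ are among the variables. In the original variables this is a continuous convex NLP containing $\mu$ copies of first or second stage constraints. We assume that each subproblem is solved exactly: we obtain an optimal solution or learn that it is infeasible. Our subproblems have linear or quadratic objectives, and we do not need their dual multipliers.

We measure the error against a Lagrangean bound. Choose any $\lambda_\omega\in\mathbb R^p$ with $\sum_\omega\lambda_\omega=0$, for instance all zero, and put

$$w_\omega=\min_{i\in R_\omega}\min_u\{\bar f_i(u)+\lambda_\omega^Tu\},\qquad w(\xi)=\sum_\omega w_\omega,\qquad w=\min_\xi w(\xi). \tag{8}$$

Computing $w(\xi)$ takes $M$ subproblems. If it is infinite, then $\xi$ is infeasible. Otherwise define

$$f_i(u)=\bar f_i(u)+\lambda_\omega^Tu-w_\omega\ \ge0\quad(i\in R_\omega),\qquad Q_\omega=\min_{i\in R_\omega}f_i,\qquad C_{i,\sigma}=\{u:f_i(u)\le\sigma\}.$$

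The level sets $C_{i,\sigma}$ are compact and convex. Let

$$\Delta=z(\xi)-w(\xi)=\min_u\sum_\omega Q_\omega(u),\qquad \beta=\min_u\max_\omega Q_\omega(u).$$

Since the $Q_\omega$ are nonnegative,

$$\beta\le\Delta\le N\beta . \tag{9}$$

We first compute $\beta$, which settles feasibility and fixes the scale of the problem.

**Proposition 1** *With $O_p(M^{p+1}\log M)$ subproblems of size at most $p+1$, one can decide whether $\beta$ is finite and, if so, find $\beta$ and a point attaining it.*

*Proof* For each nonempty set $B$ of at most $p+1$ disjuncts, compute $\beta_B=\min_u\max_{i\in B}f_i(u)$. Suppose that $\beta$ is finite, and let $A$ be a choice of one disjunct per block that attains it. Let $\beta'\le\beta$ be the largest $\beta_B$ with $B\subseteq A$. Any $p+1$ or fewer of the sets $C_{i,\beta'}$, $i\in A$, intersect. By Helly's theorem they all intersect, so $\beta'=\beta$. Thus $\beta$ is one of the computed numbers.

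Next we show how to test whether $\beta\le\sigma$. If it is, then $D=\bigcap_{i\in A}C_{i,\sigma}$ is nonempty. Let $\hat u$ be its point of least norm. We claim that $\hat u$ is also the point of least norm in an intersection of between $1$ and $p$ of these sets. This is clear if $\hat u=0$. Otherwise, apply Helly's theorem to these sets and the open ball $\{u:\|u\|<\|\hat u\|\}$. The resulting subfamily must include the ball, and its other members prove the claim.

To perform the test, compute the point of least norm in $\bigcap_{i\in B}C_{i,\sigma}$ for every $B$ with $1\le|B|\le p$, and evaluate all the $f_i$ at each point found. Then $\beta\le\sigma$ if and only if one of these points satisfies $\max_\omega Q_\omega\le\sigma$. The test takes at most $M^p(M+1)$ subproblems. Binary search over the finite values $\beta_B$ takes $O_p(\log M)$ tests. If no value passes, then $\beta=+\infty$. ∎

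The following Helly-type property of Macbeath regions is the main step. Define

$$\rho=\big(p!\,(\kappa+1)^{2p}\,2^{p^2}\big)^{-1}.$$

**Proposition 2** *Let $C,C_1,\dots,C_l\subset\mathbb R^p$ be compact convex sets with nonempty intersection $D$, and let $\bar u$ be a center of $D$. There is a set $B\subseteq\{1,\dots,l\}$ with $|B|\le p$ such that every center $o$ of $D_B=C\cap\bigcap_{j\in B}C_j$ satisfies*

$$D\subseteq o+\kappa K_C(o),\qquad \bar u+\rho K_C(o)\subseteq C. \tag{10}$$

*None of the sets is required to have interior points.*

*Proof* For a nonempty compact convex set $K=-K$, let $\Phi(K)=(\dim K,\operatorname{vol}K)$, where the volume is taken in the span of $K$ and equals $1$ in dimension zero. Order these pairs lexicographically. Then $\Phi$ is monotone under inclusion. Moreover, for $0<t<1$,

$$\Phi\big((1-t)K+tK'\big)\ge\min\{\Phi(K),\Phi(K')\}. \tag{11}$$

Indeed, if $K$ and $K'$ have the same span, this is Theorem 1(b). If their spans differ, the dimension of the sum exceeds the smaller of their dimensions.

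Let $\bar K=K_C(\bar u)$ and

$$S=\big\{u\in C:\ \Phi(K_C(u))>\Phi((\kappa+1)\bar K)\big\}.$$

By (1) and (11), $S$ is convex. By (2), it does not meet $D$. Helly's theorem gives at most $p+1$ of the sets $S,C_1,\dots,C_l$ with empty intersection. One of them must be $S$, since $D\neq\emptyset$. Let $B$ index the others, so that $S\cap D_B=\emptyset$.

Let $o$ be a center of $D_B$ and put $K=K_C(o)$. Since $D\subseteq D_B$, (2) gives the first inclusion in (10) and also

$$K':=\bar K/(\kappa+1)\subseteq K .$$

On the other hand, $o\notin S$. Hence $K$ and $\bar K$ have the same dimension $k$ and the same span, and

$$\operatorname{vol}K\le(\kappa+1)^k\operatorname{vol}\bar K=(\kappa+1)^{2k}\operatorname{vol}K'. \tag{12}$$

If $k=0$, the second inclusion in (10) is trivial. Otherwise use (3) to choose coordinates on the span in which $B_1\subseteq K\subseteq2^pB_1$. This preserves ratios of volumes. Let $r$ be the radius of the largest Euclidean ball about the origin contained in $K'$. By symmetry, $K'$ lies in a slab of width $2r$. It also lies in the ball of radius $2^p$. Thus (12) gives

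$$2r\,(2^{p+1})^{k-1}\ge\operatorname{vol}K'\ge(\kappa+1)^{-2k}\,\frac{2^k}{k!},$$

and so $2^{-p}r\ge\big(k!(\kappa+1)^{2k}2^{pk}\big)^{-1}\ge\rho$. As $K$ lies in the ball of radius $2^p$, we obtain $\rho K\subseteq K'\subseteq\bar K$. This proves the second inclusion. ∎

We can now describe how the points are chosen. Suppose that $0<\beta<\infty$ and $0<\epsilon\le1$. Set

$$\Sigma=\{2^l\beta/N:\ l=0,\dots,\lceil2\log_2N\rceil\},\qquad \delta=\epsilon/5,\qquad \Lambda=\kappa2^p+1,\qquad \zeta=2\sqrt{\delta\rho/p}.$$

Each disjunct $i$ has a list $P_i$ of points, initially empty.

**Sampling rule** For every disjunct $i$, every $\sigma\in\Sigma$, and every collection $B$ of at most $p$ level sets $C_{i',\sigma'}$ with $\sigma'\in\Sigma$, do the following.

1. Let $C=C_{i,\sigma}$, and let $D_B$ be its intersection with the members of $B$. If $D_B$ is empty, skip this triple. Otherwise compute a center $o$ of $D_B$ by Lemma 1.
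2. Apply Lemma 1 to $K=K_C(o)$ to obtain a $p\times k$ matrix $G$ satisfying (3).
3. Define the compact convex set
$$E=\{(s,t)\in\mathbb R^k\times\mathbb R:\ \|s\|_\infty\le\Lambda,\ \ 0\le t\le3,\ \ f_i(o+Gs)\le\sigma t\}, \tag{13}$$
which contains $(0,1)$. Take a grid $Z$ on the boundary of $[-\Lambda-1,\Lambda+1]^{k+1}$ as in Lemma 2, with $O_p(\epsilon^{-k/2})$ points. Project each point of $Z$ onto $E$. For each projection $(s,t)$, add $(o+Gs,\sigma t)$ to $P_i$.

The subproblems in these three steps have size at most $p+1$, $2$ and $1$, respectively. The master problem is

$$(MP)\qquad\min\ \sum_\omega\eta_\omega\quad\text{s.t.}\quad(u,\eta_\omega)\in\bigcup_{i\in R_\omega}\operatorname{conv}(P_i)\quad\forall\omega. \tag{14}$$

**Proposition 3** *Problem $(MP)$ is feasible, and each of its optimal solutions satisfies $\sum_\omega Q_\omega(u)\le(1+\epsilon)\Delta$.*

*Proof* The set $\operatorname{conv}(P_i)$ lies in the epigraph of $f_i$, so every feasible solution has $Q_\omega(u)\le\eta_\omega$. It suffices to exhibit a feasible solution of value at most $(1+\epsilon)\Delta$.

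Let $u^*$ attain $\Delta$, and choose $i_\omega\in R_\omega$ with $f_{i_\omega}(u^*)=Q_\omega(u^*)$. Let $\sigma_\omega$ be the smallest element of $\Sigma$ that is at least $Q_\omega(u^*)$. It exists by (9), since the largest element is at least $N\beta$. We have $\sigma_\omega\le2Q_\omega(u^*)+\beta/N$, and hence

$$\sum_\omega\sigma_\omega\le2\Delta+\beta\le3\Delta. \tag{15}$$

The set $D=\bigcap_\omega C_{i_\omega,\sigma_\omega}$ contains $u^*$. Fix a center $\bar u$ of $D$, and let $u_\delta=(1-\delta)u^*+\delta\bar u$.

Consider one block $\omega$. Apply Proposition 2 to $C=C_{i_\omega,\sigma_\omega}$ and the other $N-1$ sets defining $D$. The resulting collection $B$ is among those treated by the sampling rule. Let $o$, $G$ and $E$ be the objects computed for it. By (10) and (3),

$$u^*=o+Gs^*,\qquad\bar u=o+G\bar s,\qquad\|s^*\|_1,\|\bar s\|_1\le\Lambda-1,\qquad\bar u+\rho\,GB_1\subseteq C$$

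for some $s^*$ and $\bar s$. Therefore $E$ contains the point $(s^*,Q_\omega(u^*)/\sigma_\omega)$. It also contains the ball of radius $\rho/p$ about $(\bar s,2)$, because on this ball $\|s-\bar s\|_1\le\rho$ and $1\le t\le3$. By convexity, $E$ contains the ball of radius $\delta\rho/p=\zeta^2/4$ about

$$q=(1-\delta)\big(s^*,Q_\omega(u^*)/\sigma_\omega\big)+\delta(\bar s,2).$$

By Lemma 2, $q$ is a convex combination of the computed projections. In the original coordinates this says

$$\big(u_\delta,\ (1-\delta)Q_\omega(u^*)+2\delta\sigma_\omega\big)\in\operatorname{conv}(P_{i_\omega}).$$

The coordinates depend on the block, but $u_\delta$ does not. These points therefore form a feasible solution of $(MP)$. By (15), its value is at most $(1-\delta)\Delta+6\delta\Delta=(1+\epsilon)\Delta$. ∎

Although $(MP)$ is a disjunctive program, it is tractable for fixed $p$.

**Proposition 4** *For fixed $p$, problem $(MP)$ can be solved with a number of arithmetic operations polynomial in $\sum_i|P_i|$.*

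*Proof* For given $u$, minimizing $\eta$ subject to $(u,\eta)\in\operatorname{conv}(P_i)$ is a linear program in the convex weights. A basic optimal solution uses at most $p+1$ points whose $u$-components are affinely independent. List all such subsets of all the $P_i$. Each defines a simplex in $\mathbb R^p$, described by at most $p+1$ linear equations and inequalities, and an affine cost on that simplex.

Problem $(MP)$ chooses one simplex per block and minimizes the sum of their costs over their intersection. Some optimal $u$ is a vertex of such an intersection, so it is the unique solution of $p$ of the listed constraints taken as equations. Enumerate these polynomially many points. At each point, choose for every block the cheapest simplex containing it, discarding the point if some block has none. The best remaining point is optimal. ∎

The complete algorithm is as follows.

**Algorithm HBD**

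Perform Steps 0 to 3 for every $\xi\in\{0,1\}^{I_1}$, and then go to Step 4.

**Step 0: Initialization Step.** Compute the numbers $w_\omega$ in (8). If one is infinite, discard $\xi$.

**Step 1: Scaling Step.** Compute $\beta$ by Proposition 1. If $\beta=+\infty$, discard $\xi$. If $\beta=0$, let $u$ attain it and go to Step 3.

**Step 2: Sampling Step.** Apply the sampling rule, and solve $(MP)$ to obtain $u$.

**Step 3: Recovery Step.** Evaluate every $\bar f_i(u)$. A minimizer for the best disjunct of each block gives a solution $(x,(y_\omega)_{\omega\in\Omega})$ of $(P)$. Record it.

**Step 4: Termination Step.** If no solution was recorded, report that $(P)$ is infeasible. Otherwise return the best one, its value $V$, and the lower bound $v=(V+\epsilon w)/(1+\epsilon)$.

**Theorem 2** *Let $0<\epsilon\le1$, and suppose that the subproblems are solved exactly. For every instance of $(P)$, Algorithm HBD either correctly reports infeasibility or returns a feasible solution with*

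$$v\le z^*\le V,\qquad V-v\le\epsilon\,(z^*-w). \tag{16}$$

*It solves at most*

$$C_p\,2^{|I_1|}\,(M\log M)^{p+1}\,\epsilon^{-p/2} \tag{17}$$

*subproblems, each of size at most $p+1$, where $C_p$ depends only on $p$. For fixed $p$, the work other than forming and solving subproblems is polynomial in $M$ and $1/\epsilon$ for each $\xi$, counted in arithmetic operations.*

*Proof* By (9) and Proposition 1, a vector $\xi$ is discarded exactly when it is infeasible. For every other $\xi$, the recorded solution is feasible and has value at most $w(\xi)+(1+\epsilon)\Delta$. This follows from Proposition 3 if $\beta>0$, and from $\sum_\omega Q_\omega(u)=0$ if $\beta=0$. Taking an optimal $\xi$ and using $w\le w(\xi)$, we obtain

$$V-w\le(1+\epsilon)(z^*-w).$$

This gives $v\le z^*$ and $V-v=\epsilon(V-w)/(1+\epsilon)\le\epsilon(z^*-w)$.

For each $\xi$ there are $M|\Sigma|=O(M\log M)$ level sets. The sampling rule therefore treats $O_p((M\log M)^{p+1})$ triples $(i,\sigma,B)$, and each needs at most $4p+|Z|=O_p(\epsilon^{-p/2})$ subproblems. Steps 0, 1 and 3 need $O_p(M^{p+1}\log M)$ subproblems. This proves (17). The last assertion follows from Proposition 4. ∎

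*Remark 1* Take zero multipliers. Then $z^*-w\le\Theta:=|c|^Tx^{ub}+\sum_{\omega\in\Omega}\tau_\omega|d_\omega|^Ty^{ub}$. An absolute gap $\epsilon'\in(0,\Theta]$, as in [14], is obtained with $\epsilon=\epsilon'/\Theta$. If all the costs are nonnegative, then $w\ge0$ and (16) gives $V\le(1+\epsilon)z^*$.

*Remark 2* Suppose that the constraints are linear and all the data are rational. With a rational grid, every subproblem is a rational linear or convex quadratic program, and can be solved exactly in polynomial time [13]. The data of a subproblem depend on earlier solutions through a chain of length $O(p)$, so encoding lengths remain polynomial for fixed $p$. The running time is then polynomial in the input length, $2^{|I_1|+|J_1|}$ and $1/\epsilon$, with no restriction on the number of continuous recourse variables.

**An illustrative example**

We show that Theorem 2 could not have been obtained by a sharper analysis of GBDBAB. Recall that GBDBAB bounds a box of first stage decisions from below by taking the convex hull of each scenario's feasible set over that box. It obtains an upper bound by fixing the first stage solution of this relaxation, and it branches at a coordinate of that solution. Consider

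$$\min\ -x_1+2y_3\quad\text{s.t.}\quad x_1=x_2,\quad x\in[0,1]^2,$$

with one scenario whose constraints are

$$2x_1-x_2\le2(1-y_1),\quad 2x_2-x_1\le2(1-y_2),\quad y_1+y_2+y_3\ge1,\quad y\in\{0,1\}^3. \tag{18}$$

The recourse $y=(0,0,1)$ is always feasible. The origin has cost $0$, and $(t,t)$ has cost $2-t\ge1$ for $0<t\le1$.

Take a box $[0,a]\times[0,b]$ with $a,b>0$, and put $t=\min\{a,b\}/2$. Both $(0,2t)$ and $(2t,0)$ satisfy (18) with $y_3=0$, so the relaxation has value at most $-t<0$. Every optimal solution of the relaxation thus has $x_1=x_2>0$. Branching produces one box of the same form and one that excludes the origin.

Hence, with exact node solutions, the origin is never evaluated, the upper bound stays at least $1$, and some node always has a negative lower bound. GBDBAB does not terminate for any tolerance below $1$. The gap exceeds $1$ on arbitrarily small boxes, so Assumption 1 of [14] does not follow from boundedness, contrary to the comment made after it.

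A better upper bounding heuristic would not give a data-independent bound either. For $0<\alpha\le1$, change the objective to $y_3$ and replace the first two inequalities of (18) by

$$x_1-x_2+\alpha\le2(1-y_1),\qquad x_2-x_1+\alpha\le2(1-y_2).$$

The optimal value is $1$. A box containing $(t,t)$ and $(t+\alpha,t+\alpha)$ also contains $(t,t+\alpha)$ and $(t+\alpha,t)$, so its relaxation has value $0$. At least $1/\alpha$ boxes are needed to prove any positive lower bound. In both examples $p=2$ and $M=9$, so the bound (17) depends only on $\epsilon$.

## 5 Lower bounds

We now consider arbitrary deterministic algorithms that know the variables, their bounds, the costs and $W$, but learn the functions $\bar f_i$ only through subproblems. All other computation, including any master problem, is free.

The answer to a subproblem is an optimal solution in the variables of its polytope, or a statement of infeasibility. To cover Benders-type methods, the answer may also contain, for each constraint (7), one linear inequality valid for the corresponding epigraph, such as the cut defined by optimal multipliers. An answer remains correct for another instance if the solution remains optimal (or the subproblem remains infeasible) and the inequalities remain valid. The algorithm must succeed for all correct answers.

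Throughout this section $I_1=\emptyset$ and $\lambda_\omega=0$. We only ask the algorithm to output an *acceptable* $u$, meaning that $F(u)\le z^*+\epsilon(z^*-w)$. The first two bounds use a midpoint argument similar to that of Lubin et al. [17].

**Lemma 3** *Consider a base instance and $T$ alternatives, each obtained by enlarging the epigraph of one disjunct. Suppose that:*

*(i) if two alternatives enlarge the same epigraph $E$ to $E'$ and $E''$, then the midpoint of any point of $E'\setminus E$ and any point of $E''\setminus E$ lies in $E$;*

*(ii) no $u$ is acceptable for two alternatives.*

*Then an algorithm using subproblems of size at most $\mu$ needs at least $(T-1)/2^{\mu+1}$ subproblems on some alternative.*

*Proof* Answer according to the base instance. If the primal answer is incorrect for an alternative, that alternative has a feasible point that is strictly better than the answer, where infeasibility counts as value $+\infty$. This point violates a nonempty subset of the constraints (7) of the base instance. Two alternatives cannot give the same subset, since by (i) the midpoint of their points would be feasible for the base instance and strictly better. Likewise, each returned inequality is invalid for at most one alternative.

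One answer therefore excludes at most $2^\mu-1+\mu\le2^{\mu+1}$ alternatives. By (ii), the algorithm cannot stop while two alternatives remain. ∎

### 5.1 Dependence on the accuracy

Since (17) allows a polynomial factor in $M$, we need instances in which very few disjuncts create many local minima. The construction uses a sawtooth decomposition of the square function, in the spirit of Yarotsky [23].

**Theorem 3** *For every $p$ there is $c_p>0$ with the following property. For all integers $q,L\ge1$ and $\epsilon=c_p2^{-(2q+1)L}$, every deterministic algorithm using subproblems of size at most $\mu$ needs at least $(2^{pqL}-1)/2^{\mu+1}$ subproblems on some instance with $pL$ scenarios, $q$ binary variables per scenario, smooth constraints and relatively complete recourse. Consequently, for fixed $p$ and $\mu$, no bound $O(M^a\epsilon^{-b})$ with $b<p/2$ holds for any $a$.*

*Proof* Let $\Pi_l$ be the piecewise linear interpolant of $t^2$ on $[0,1]$ at the multiples of $2^{-ql}$. We first show that $2\Pi_{l-1}-\Pi_l$ is the minimum of $2^q$ convex piecewise linear functions.

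Put $H=2^{-q(l-1)}$ and $h=2^{-ql}$. On an interval of the coarser grid, with local coordinate $s\in[0,H]$, the difference $\Pi_{l-1}-\Pi_l$ interpolates the concave function $s(H-s)$ at the multiples of $h$. It is therefore the minimum of the lines

$$\ell_r(s)=\big(H-(2r+1)h\big)s+r(r+1)h^2,\qquad r=0,\dots,2^q-1 .$$

It is also symmetric under $s\mapsto H-s$. Hence, on all of $[0,1]$,

$$2\Pi_{l-1}(t)-\Pi_l(t)=\min_r\big\{\Pi_{l-1}(t)+\ell_r(\operatorname{dist}(t,2H\mathbb Z))\big\}\ \ge 0. \tag{19}$$

Each function in braces can change slope only at multiples of $H$. There the slope of its first term increases by $2H$, and the slope of its second term changes by at most $2H$. Each function is thus convex.

For $j=1,\dots,p$ and $l=1,\dots,L$, create a scenario whose weighted cost is $2^{L-l}(2\Pi_{l-1}-\Pi_l)(u_j)$, where $u\in[0,1]^p$. By (19), it can be written in the form (6) with one bounded cost variable, $q$ binary variables encoding $r$, and linear big-M constraints. Since $\Pi_0(t)=t$, these costs telescope to $\sum_j(2^Lu_j-\Pi_L(u_j))$. Let the first stage cost be $\|u\|^2-2^L\sum_ju_j$, modeled with one extra first stage variable. In this base instance,

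$$F(u)=\sum_j\big(u_j^2-\Pi_L(u_j)\big).$$

Now let $h=2^{-qL}$. The minimum of $F$ is $-ph^2/4$, attained at the midpoint of each of the $T=2^{pqL}$ grid cubes of side $h$.

Fix a smooth function $\chi:\mathbb R^p\to[0,1]$ with $\chi(0)=1$ that vanishes outside the open unit ball. For each cube midpoint $m$, define an alternative by replacing $\|u\|^2$ with

$$\|u\|^2-\gamma\,\chi\big(4(u-m)/h\big),\qquad\gamma=c'h^2 .$$

For a sufficiently small $c'=c'(p)\le1/16$, this function is convex and nonnegative. It differs from $\|u\|^2$ only in the ball of radius $h/4$ about $m$. Points $u,u'$ in two different balls are at least $h/2$ apart, so

$$\tfrac12\big(\|u\|^2+\|u'\|^2\big)-\gamma\ \ge\ \big\|\tfrac12(u+u')\big\|^2+h^2/16-\gamma\ \ge\ \big\|\tfrac12(u+u')\big\|^2 .$$

This is condition (i) of Lemma 3.

Each alternative has $z^*\le-ph^2/4-\gamma<0$ and $w\ge-p2^L$. Take $\epsilon=\gamma/(p2^L)$, so that $c_p=c'/p$. An acceptable point then has $F(u)<z^*+\gamma\le-ph^2/4$ and must lie in the ball about $m$. This is condition (ii), and Lemma 3 gives the stated count.

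Finally, $M=1+pL2^q$. Letting $L\to\infty$ with $q$ fixed shows that a bound $O(M^a\epsilon^{-b})$ requires $b\ge pq/(2q+1)$. Since $q$ is arbitrary, $b\ge p/2$. ∎

The case $p=q=1$ shows that exact optimization in this model needs exponentially many subproblems in the number of scenarios, even with one linking variable and one binary variable per scenario.

### 5.2 Dependence on the number of disjuncts

The next construction bends a grid slightly so that each of its diagonal layers is in convex position. A similar device is used by Bukh and Jeffs [6].

**Theorem 4** *Fix $p$ and $\mu$. For arbitrarily large $M$, every deterministic algorithm using subproblems of size at most $\mu$ needs at least $c_{p,\mu}M^p$ subproblems, where $c_{p,\mu}>0$, to find a feasible solution of some feasible instance with linear constraints and zero costs.*

*Proof* For an integer $k\ge2$, let $\gamma=1/(pk^2)$. Define $t_a\ge0$ by $t_a+\gamma t_a^2=a$ for $a=0,\dots,k-1$. The strictly convex function $\psi(u)=\sum_j(u_j+\gamma u_j^2)$ takes integer values on the grid $\Gamma=\{t_0,\dots,t_{k-1}\}^p$. Let $\Gamma_a$ be the set of grid points at which it equals $a$.

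For $u\in\operatorname{conv}(\Gamma_a)$ we have

$$\psi(u)\ge\sum_ju_j\ge a-\gamma p(k-1)^2>a-1 .$$

At a convex combination with at least two positive weights we also have $\psi(u)<a$. Such a combination is therefore not a grid point.

For $j=1,\dots,p$, let scenario $j$ require $u_j\in\{t_0,\dots,t_{k-1}\}$. Let scenario $p+1$ require $u\in\bigcup_aE_a$, where $E_a$ consists of the convex combinations of $\Gamma_a$ in which every weight is at most $2/3$. These unions of polytopes can be modeled with $\lceil\log_2(pk)\rceil$ binary variables per scenario, so $M=O_p(k)$. This base instance is infeasible.

For each $m\in\Gamma_a$, form an alternative by dropping the bound $2/3$ on the weight of $m$. Its only feasible $u$ is $m$, which gives condition (ii) of Lemma 3. A newly added point has a representation with weight more than $2/3$ on $m$ and less than $1/3$ on every other point. The midpoint of points added to $E_a$ by two alternatives therefore has all weights at most $2/3$. This gives condition (i), and Lemma 3 applies with $T=k^p$. ∎

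### 5.3 Size of the subproblems

**Theorem 5** *For every $p\ge1$ and every integer $R$, no deterministic algorithm finds an acceptable point on all feasible instances with at most $R$ subproblems of size at most $p$. This holds even for $\epsilon=1$ and instances with $p+1$ scenarios, no binary variables, smooth constraints and relatively complete recourse.*

*Proof* After a translation, let $u\in[-r_0,r_0]^p$, where $r_0$ is chosen below. Put $a_j(u)=u_j$ for $j\le p$ and $a_{p+1}(u)=-\sum_ju_j$. The first stage cost is zero. Scenario $j$ has weighted cost $\exp\psi_j(a_j(u))$, where $\psi_j$ is smooth, $\psi_j(a)=a$ for $|a|\ge r_0$, and

$$\psi_j'\ge1/2,\qquad\psi_j''\ge-1/4. \tag{20}$$

Then $\exp\psi_j$ is increasing and convex. Each scenario can be modeled with two continuous variables whose bounds depend only on $p$ and $r_0$. Since $w\ge0$, an acceptable point has $F(u)\le2z^*$.

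We answer each subproblem according to a current instance, and mark at most two points of the epigraph for each constraint (7).

- If the subproblem is feasible, mark the corresponding part of its optimal solution. If it is infeasible, strictly separate its polytope from the set defined by (7), and mark the corresponding part of a point of that set at which the separating functional is extremal.
- Also mark a point at which the returned inequality has least slack.

These points exist because the functions are continuous on compact domains. For convex problems, local optimality implies global optimality. The answer therefore stays correct under any change that preserves convexity and leaves the epigraphs unchanged near the marked points.

We maintain a point $u^\circ$, a number $b$ and a radius $r$ such that, for every $j$,

$$\psi_j(a)=b+a-a_j(u^\circ)\quad\text{for }|a-a_j(u^\circ)|\le r, \tag{21}$$

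and no marked point of scenario $j$ has its value of $a_j$ in this interval. Initially $\psi_j(a)=a$, $u^\circ=0$, $b=0$ and $r=r_0$.

A subproblem of size at most $p$ omits some scenario $j_0$ and creates at most $2p$ marks. Let $r'=\theta r$, where $\theta>0$ is small and depends only on $p$. Among the $2p+1$ shifts $s\in\{0,3r',\dots,6pr'\}$, choose one such that, for each $j\ne j_0$, the interval of radius $r'$ about $a_j(u^\circ)+s$ contains no new mark of scenario $j$. This is possible because each mark excludes at most one shift.

Fix a smooth function $\chi$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Add

$$(p+1)\,s\,\chi\big((a-a_{j_0}(u^\circ))/r\big)$$

to $\psi_{j_0}(a)$. Then move $u^\circ$ so that $a_j(u^\circ)$ increases by $s$ for $j\ne j_0$ and decreases by $ps$ for $j=j_0$. Replace $(b,r)$ by $(b+s,r')$.

For sufficiently small $\theta$ we have $ps+r'\le r/2$. The new intervals then lie inside the old ones, and (21) is restored. The first two derivatives of the added term are $O_p(\theta)$ and $O_p(\theta/r)$, so (20) is preserved as long as $r\ge1$. Nothing has changed near a marked point, so all the answers remain correct.

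Choose $r_0$ with $\theta^{R+1}r_0>p\ln(2p+2)$. When the algorithm outputs $u$, treat $u$ as a mark of scenario $1$ and perform one more update with $j_0=2$. Now $|a_1(u)-a_1(u^\circ)|>r$. The $p+1$ differences $a_j(u)-a_j(u^\circ)$ sum to zero, so one of them exceeds $r/p$. By (21) and monotonicity,

$$F(u)>e^{b+r/p}>2(p+1)e^b=2F(u^\circ)\ge2z^* .$$

The output is not acceptable for the final instance, although every answer was correct for it. ∎

## 6 Conclusion

Two-stage convex 0-1 mixed-integer nonlinear stochastic programs with bounded variables admit a finitely ϵ-convergent decomposition algorithm without relatively complete recourse or any continuity of the recourse cost. With exact convex subproblems and accuracy measured relative to a Lagrangean gap, the number of subproblems is bounded by (17), independently of the numerical data. The reason is that the local geometry needed by one disjunct is determined by at most $p$ others.

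In the deterministic model of section 5, the subproblem size $p+1$ and the exponent $p/2$ are optimal. The best exponent of $M$ lies between $p$ and $p+1$, and we have not determined it. The constant $C_p$ given by our proof is large, and we make no claim about practical performance. An adaptive version that samples only where a lower bound shows it to be necessary would be a natural next step.
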